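# A short proof of the convergence rate of the plug-in bandwidth for multivariate local linear regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The main theorem of Yang and Tschernig (1999) states that their plug-in bandwidth vector for local linear regression on $d$ regressors has relative error $O_p(n^{-2/(d+6)})$. We give a short, self-contained proof. It tests the normal equations of the partial local cubic fit against one polynomial, and needs no explicit matrix inverse, bias constant or central limit theorem. We keep the original smoothness and non-degeneracy assumptions, and assume that the pilot bandwidths have their prescribed orders. The pilots may depend on the data if the kernel is Lipschitz. We make explicit that the kernel and the weight are bounded, that the weight has compact support interior to the design, that the errors have a moment of order $2+4/(d+4)$ and that, when $d=1$, the weight has bounded variation. Examples show that neither of the last two conditions can be omitted.

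*Keywords*: Asymptotic optimality; Functional estimation; Normal equations; Partial local regression; Pilot bandwidth; Plug-in bandwidth

## 1. Introduction

The asymptotically optimal bandwidth of a local linear estimator depends on the error variance and on integrated products of second derivatives of the regression function. A plug-in rule estimates these functionals from pilot fits and inherits the accuracy of the estimates. Ruppert *et al.* (1995) constructed such a rule for one regressor, Opsomer and Ruppert (1998) treated additive models, and Huang and Fan (1999) obtained rates and limit laws for local polynomial estimators of integrated squared derivatives. Yang and Tschernig (1999), hereafter YT, allowed a separate bandwidth for each of $d$ regressors and estimated the second derivatives by a cubic fit with most cross-terms omitted. Their main result, theorem 2, gives the relative rate $n^{-2/(d+6)}$ for a sufficiently smooth and non-degenerate model.

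The only proof of that theorem known to us is the original one. It inverts the limiting dispersion matrix of the cubic fit, which has $5d-1$ rows, and computes the bias and variance of the derivative estimator. It then derives a limit law for the estimated functionals from the theorem of Hall (1984) on $U$-statistics, evaluating the limiting variance as a fourfold integral. The rate for the variance functional is referred to textbooks, and the pilot bandwidths are treated as non-random.

We replace these calculations by two observations. First, one linear combination of the normal equations isolates the required second derivative, so a crude bound on all the other coefficients is enough. Second, at the prescribed pilot order the *square* of the error of the derivative estimator is already of order $n^{-2/(d+6)}$. The Cauchy–Schwarz inequality therefore disposes of the $U$-statistic, and what remains is a weighted sum of independent errors. The only external probabilistic tools are Bernstein's inequality and a law of large numbers.

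Several ingredients are not new. Splitting the functional into linear and quadratic terms is standard, and Mammen and Park (2005, section 3) used a heuristic count of their orders to discuss the rate in additive models. Our test polynomial is a product of two known factors: the quadratic in the kernel $K^*$ of YT, and the first-order correction through which local linear weights adapt to the design (Fan, 1992). The convexity argument for theorem 1 is essentially that of YT, and the minimization there is a case of the matrix scaling problem of Marshall and Olkin (1968). Random bandwidths are often handled by empirical process bounds, which carry logarithmic factors (Einmahl and Mason, 2005; Dony *et al.*, 2006). We instead integrate the kernel by parts, as in Hlawka (1961) and Nadaraya (1965).

Section 2 defines the optimal bandwidth, Section 3 states the main theorem and Section 4 explains the bound on the cubic fit. Section 5 concludes. Appendix A contains the assumptions and the complete proof, and Appendix B gives the two examples.

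## 2. Background

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$Y_i=f(\mathbf X_i)+e_i,\qquad e_i=g(\mathbf X_i)\epsilon_i .$$

Here $\mathbf X_i\in\mathbb R^d$ has density $p$, and $\epsilon_i$ is independent of $\mathbf X_i$ with mean 0 and variance 1. Let $K$ be a symmetric probability density with compact support and variance $\sigma_K^2$, and put $K_{\mathbf h}(\mathbf y)=\prod_\alpha h_\alpha^{-1}K(y_\alpha/h_\alpha)$. A scalar bandwidth stands for a vector with equal components.

For a weight function $w\ge0$ with support $S$, define

$$B=\int g^2w,\qquad C_{\lambda\mu}=\int f_{\lambda\lambda}f_{\mu\mu}\,p\,w,$$

where subscripts on $f$ and $p$ denote partial derivatives. The matrix $\mathbf C=(C_{\lambda\mu})$ is non-negative definite. The optimal bandwidth for the local linear estimator is defined as the minimizer of the asymptotic mean integrated squared error

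$$\operatorname{AMISE}(\mathbf h)=\frac{\sigma_K^4}{4}\sum_{\lambda,\mu}C_{\lambda\mu}h_\lambda^2h_\mu^2+\frac{\|K\|_2^{2d}B}{nh_1\cdots h_d}.$$

The substitution $h_\lambda=\{\|K\|_2^{2d}B/(n\sigma_K^4)\}^{1/(d+4)}v_\lambda^{1/2}$ turns this into a positive multiple of $Q(\mathbf v,\mathbf C)$, where

$$Q(\mathbf v,\mathbf M)=\tfrac14\mathbf v^{\mathrm T}\mathbf M\mathbf v+(v_1\cdots v_d)^{-1/2},\qquad \mathbf v\in(0,\infty)^d .$$

**Theorem 1.** Suppose that $B>0$ and that $\mathbf v^{\mathrm T}\mathbf C\mathbf v>0$ for every non-zero $\mathbf v$ with non-negative components. For all symmetric $\mathbf M$ in a neighbourhood of $\mathbf C$, the function $Q(\cdot,\mathbf M)$ has a unique minimizer $\mathbf v(\mathbf M)$, which is infinitely differentiable in $\mathbf M$. In particular, AMISE has the unique minimizer

$$\mathbf h_{\rm opt}=\left(\frac{\|K\|_2^{2d}B}{n\sigma_K^4}\right)^{1/(d+4)}\mathbf v(\mathbf C)^{1/2}.\tag{2.1}$$

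The square root is taken componentwise. We allow $\mathbf M$ to be indefinite because the estimator of $\mathbf C$ below need not be non-negative definite.

## 3. Bandwidth selection

The plug-in bandwidth $\mathbf h_{\rm PI}$ of YT is expression (2.1) with $B$ and $\mathbf C$ replaced by

$$\hat B=\frac1n\sum_{i=1}^n\frac{w(\mathbf X_i)\{Y_i-\hat f(\mathbf X_i)\}^2}{\tilde p(\mathbf X_i)},\qquad
\hat C_{\lambda\mu}=\frac1n\sum_{i=1}^n w(\mathbf X_i)\hat f_{\lambda\lambda}(\mathbf X_i)\hat f_{\mu\mu}(\mathbf X_i).$$

Here $\hat f$ is the local linear estimator with a pilot vector $\mathbf h_{\rm ROT}$, and $\tilde p$ is the kernel density estimator with kernel $K$ and a pilot $h_S$. The derivatives in $\hat C_{\lambda\mu}$ are estimated as in Section 4, with a scalar pilot $h_{\lambda\mu}=h_{\mu\lambda}$. Any estimator may be given an arbitrary value where it is undefined, an event whose probability tends to 0. Throughout,

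$$r=n^{-2/(d+6)}.$$

**Theorem 2.** Under assumptions 1–5 of Appendix A (smoothness near $S$, pilots of the prescribed orders, non-degeneracy, and the conditions on kernel, weight and errors),

$$\max_{1\le\lambda\le d}\left|\frac{h_{{\rm PI},\lambda}}{h_{{\rm opt},\lambda}}-1\right|=O_p(r).$$

This is theorem 2 of YT. Assumptions 1, 2 and 4 are theirs, with smoothness understood on a neighbourhood of $S$, since fits at points of $S$ use observations just outside it.

Assumption 3 requires $h_{\lambda\mu}$ to be of order $n^{-1/(d+6)}$ and the other pilots to be of order $n^{-1/(d+4)}$. These are the orders prescribed by YT, who estimate the constants by blocked quartic fits and a normal reference rule. Like them, we take the orders as given and do not analyse those preliminary rules. Non-random pilots, the case covered by their assumption 3 and their proofs, require no smoothness of $K$. For Lipschitz $K$ we also allow arbitrary dependence on the data.

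Assumption 5 records conditions that YT leave unstated. Its moment condition is weaker than the fourth moment used in their proof. For $d\ge2$ it asks for no smoothness of $w$, and for $d=1$ it admits the indicator of an interval.

## 4. Partial local estimation

Fix $\lambda$ and $\mathbf x$. The partial cubic fit regresses $Y_j$, with weights $K_h(\mathbf X_j-\mathbf x)$, on the $5d-1$ distinct monomials among

$$1,\quad y_\alpha,\quad y_\alpha^2,\quad y_\alpha y_\lambda,\quad y_\alpha y_\lambda^2,\quad y_\alpha^2y_\lambda\qquad(\alpha=1,\dots,d),\tag{4.1}$$

evaluated at $\mathbf y=\mathbf X_j-\mathbf x$. The estimator $\hat f_{\lambda\lambda}(\mathbf x)$ is twice the coefficient of $y_\lambda^2$. Write

$$\delta_\lambda=\hat f_{\lambda\lambda}-f_{\lambda\lambda},\qquad
\langle\phi,\psi\rangle_n=\frac1n\sum_{i:\mathbf X_i\in S}\phi(\mathbf X_i)\psi(\mathbf X_i),\qquad \|\phi\|_n^2=\langle\phi,\phi\rangle_n .$$

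**Theorem 3.** Under assumptions 1–3 and 5, with $h$ any of the pilots of order $n^{-1/(d+6)}$, and for all $\lambda$ and $\mu$,

$$\|\delta_\lambda\|_n^2=O_p(r),\qquad \langle wf_{\mu\mu},\delta_\lambda\rangle_n=O_p(r).$$

The idea of the proof is as follows. The residuals of the fit are orthogonal to every polynomial in the span of list (4.1), and in particular to

$$(y_\lambda^2-h^2\sigma_K^2)\{1-\mathbf y^{\mathrm T}\nabla p(\mathbf x)/p(\mathbf x)\}.$$

Under the kernel, the first factor is orthogonal to every monomial of degree at most 3 except $y_\lambda^2$, whether or not that monomial is in the fit. The second factor cancels the slope of the design density, so this orthogonality survives to second order.

**Corollary 1.** Under the assumptions of theorem 3, $\hat{\mathbf C}=\mathbf C+O_p(r)$.

*Proof.* We have

$$\hat C_{\lambda\mu}=\langle wf_{\lambda\lambda},f_{\mu\mu}\rangle_n+\langle wf_{\mu\mu},\delta_\lambda\rangle_n+\langle wf_{\lambda\lambda},\delta_\mu\rangle_n+\langle w\delta_\lambda,\delta_\mu\rangle_n.\tag{4.2}$$

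The first term is an average of bounded independent variables and equals $C_{\lambda\mu}+O_p(n^{-1/2})$, where $n^{-1/2}\le r$. The others are $O_p(r)$ by theorem 3 and the Cauchy–Schwarz inequality. ∎

## 5. Conclusion

Under assumptions 1–5, the rate of the plug-in bandwidth follows from one normal equation and three elementary bounds on kernel sums. The limit laws in theorems 3–5 of YT are not needed for this, and we have not reproved them.

Two further statements follow under the same assumptions. The scalar plug-in bandwidth has the same rate, because its ratio to the scalar optimum is the $(d+4)$th root of $\hat B\sum C_{\lambda\mu}/(B\sum\hat C_{\lambda\mu})$. Also, the proof uses only the $2d+2$ regressors $1$, $y_\alpha$, $y_\lambda^2$ and $y_\alpha y_\lambda^2$. It therefore applies to any list of monomials of degree at most 3 that contains them.

## Appendix A: Assumptions and proofs

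A pilot $h$ is of *exact order* $b_n$ if both $h/b_n$ and $b_n/h$ are $O_p(1)$.

1. The density $p$ is twice continuously differentiable on a neighbourhood of $S$ and positive on $S$.
2. On a neighbourhood of $S$, $f$ is four times continuously differentiable and $g$ is bounded. Also $B>0$.
3. Each $h_{\lambda\mu}$ is of exact order $n^{-1/(d+6)}$, while $h_S$ and the components of $\mathbf h_{\rm ROT}$ are of exact order $n^{-1/(d+4)}$. Either the pilots are non-random or $K$ is Lipschitz on $\mathbb R$.
4. We have $\mathbf v^{\mathrm T}\mathbf C\mathbf v>0$ for every non-zero $\mathbf v$ with non-negative components.
5. The functions $K$ and $w$ are bounded, $S$ is compact and $E|\epsilon_1|^{2+4/(d+4)}<\infty$. If $d=1$, then $w$ has bounded variation.

We write $\lesssim$ for inequality up to a constant factor, and $c$ for small positive constants.

*Proof of theorem 1.* For $\mathbf M$ near $\mathbf C$, assumption 4 gives $Q(\mathbf v,\mathbf M)\ge c|\mathbf v|^2+(v_1\cdots v_d)^{-1/2}$. Wherever $Q(\mathbf v,\mathbf M)\le Q(\mathbf 1,\mathbf M)$, the components of $\mathbf v$ are therefore bounded above and their product is bounded away from 0. So the minimum is attained, and only in the interior of a compact box $V\subset(0,\infty)^d$ that does not depend on $\mathbf M$.

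With $b_\alpha=1/v_\alpha$, the Hessian of $Q(\cdot,\mathbf M)$ is

$$\tfrac12\mathbf M+(v_1\cdots v_d)^{-1/2}\{\tfrac14\mathbf b\mathbf b^{\mathrm T}+\tfrac12\operatorname{diag}(b_\alpha^2)\}.$$

This is positive definite on $V$ for $\mathbf M=\mathbf C$, and hence for all $\mathbf M$ near $\mathbf C$. The minimizer is then the only stationary point in $V$, and it is smooth in $\mathbf M$ by the implicit function theorem. ∎

We now treat all the pilots in a common notation. Rescale $K$ so that it vanishes outside $[-1,1]$, and put $I=[-1,1]^d$. Consider one pilot $\mathbf h$, and let $t$ be a large constant times its order, $n^{-1/(d+6)}$ or $n^{-1/(d+4)}$. We may assume that all components of $\mathbf h$ lie in $[ct,t]$, since truncating them to this interval changes the estimators only on an event of arbitrarily small probability. Put

$$s=(nt^d)^{-1/2},\qquad J(\mathbf u)=t^dK_{\mathbf h}(t\mathbf u),\qquad \mathbf u_j=(\mathbf X_j-\mathbf x)/t .$$

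Thus $t$ is non-random and the pilot enters only through $J$. The function $J$ is a bounded product density on $I$, even in each coordinate. For both orders of $t$, we have $t^2\lesssim r$, and $r/s$ grows like a positive power of $n$. We take $n$ large enough for the conditions on $p$, $f$ and $g$ to hold on $S+tI$.

For $\mathbf x\in S$ and a function $L$ that vanishes outside $I$, define

$$D_L(\mathbf x)=s^2\sum_jL(\mathbf u_j)-\int L(\mathbf u)p(\mathbf x+t\mathbf u)\,d\mathbf u,\qquad N_L(\mathbf x)=s^2\sum_jL(\mathbf u_j)e_j .$$

From now on $\mathbf x$ ranges over the sample points in $S$, and "uniformly" refers to these points.

**Lemma 1.** Let $L=Jq$, where $q$ is a polynomial of degree at most 6 whose coefficients are bounded functions of $\mathbf h/t$. Let $a=wf_{\mu\mu}$. Then

(a) $\max_{\mathbf x}|D_L(\mathbf x)|=O_p(r)$;

(b) $\|N_L\|_n=O_p(s)$;

(c) $|\langle a/p,N_L\rangle_n|=O_p(ts)$ if $\int L=0$.

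*Proof.* We first prove the three bounds in expectation, uniformly over all non-random $L$ that vanish outside $I$ and satisfy $|L|\le1$. This settles the case of non-random pilots.

(a) Condition on $\mathbf X_i=\mathbf x\in S$. Up to an error $O(s^2)=o(r)$ from the term $j=i$, $D_L(\mathbf x)$ is a sum of independent centred terms, each $O(s^2)$, with total variance $O(s^2)$. Bernstein's inequality bounds the probability that such a sum exceeds $y$ in absolute value by $2\exp\{-y^2/(2v+2by/3)\}$, where $v$ is the total variance and $b$ bounds the terms. Hence $|D_L(\mathbf x)|>r$ has probability at most $2\exp(-cr^2/s^2)$. Since always $|D_L|\lesssim t^{-d}$,

$$E\max_{\mathbf x}|D_L(\mathbf x)|\lesssim r+nt^{-d}\exp(-cr^2/s^2)\lesssim r .$$

(b) Given the design, the $e_j$ are independent and centred. So for $\mathbf x\in S$,

$$E\{N_L(\mathbf X_i)^2\mid\mathbf X_i=\mathbf x\}\lesssim s^4(1+nt^d)\lesssim s^2 .$$

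(c) Interchanging the sums gives

$$\langle a/p,N_L\rangle_n=\frac1n\sum_jc_je_j,\qquad c_j=s^2\sum_{i:\mathbf X_i\in S}L\Big(\frac{\mathbf X_j-\mathbf X_i}{t}\Big)\frac{a(\mathbf X_i)}{p(\mathbf X_i)} .$$

Let $\bar a(\mathbf y)=\int L(\mathbf u)a(\mathbf y-t\mathbf u)\,d\mathbf u$. Given $\mathbf X_j$, the variable $c_j$ has mean $\bar a(\mathbf X_j)+O(s^2)$ and variance $O(s^2)$, so

$$E\{c_j-\bar a(\mathbf X_j)\}^2\lesssim s^2.\tag{A.1}$$

Both $c_j$ and $\bar a(\mathbf X_j)$ vanish unless $\mathbf X_j\in S+tI$, where $g$ and $p$ are bounded. Therefore

$$E\langle a/p,N_L\rangle_n^2\lesssim n^{-1}\Big(\int\bar a^2+s^2\Big).$$

As $(ts)^2=n^{-1}t^{2-d}$, it suffices to show that the bracket is $O(t^{2-d})$. It is bounded, which is enough for $d\ge2$. For $d=1$ we have $s^2\lesssim t$, and $a$ has bounded variation. Since $\bar a$ is bounded and $\int L=0$,

$$\int\bar a^2\lesssim\int|\bar a|\le\int|L(u)|\int|a(y-tu)-a(y)|\,dy\,du\lesssim t .$$

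Now let the pilot be random and $K$ Lipschitz. Then $L$ is a linear combination, with bounded coefficients, of products $\prod_\alpha\psi_\alpha(u_\alpha)$. Each factor vanishes outside $(-1,1)$ and has a bounded Lipschitz constant. Writing each factor as the integral of its derivative gives

$$L=\int_I\ell(\mathbf y)L_{\mathbf y}\,d\mathbf y,\qquad|\ell|\lesssim1,$$

where $L_{\mathbf y}$ is the indicator of the box $\prod_\alpha[y_\alpha,1]$. Only $\ell$ is random. If $\int L=0$, this identity remains true when each $L_{\mathbf y}$ is centred to have mean 0 on $I$, and we use the centred version for (c).

Each left-hand side $T(L)$ in the lemma is the norm of a finite-dimensional linear function of $L$. Hence $T(L)\lesssim\int_IT(L_{\mathbf y})\,d\mathbf y$. Taking expectations and applying the non-random case completes the proof. ∎

Denote local averages by $[\xi]=s^2\sum_jJ(\mathbf u_j)\xi_j$, with polynomials evaluated at $\mathbf u_j$. For a polynomial $q$,

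$$[q]=\int J(\mathbf u)q(\mathbf u)p(\mathbf x+t\mathbf u)\,d\mathbf u+D_{Jq},\qquad[qe]=N_{Jq}.\tag{A.2}$$

In particular, $[1]=O_p(1)$ uniformly.

Consider either the local linear or the partial cubic fit at $\mathbf x$. Let $\hat P$ be the fitted polynomial in the variable $\mathbf u$, and let $P$ be the cubic Taylor polynomial of $\mathbf u\mapsto f(\mathbf x+t\mathbf u)$. Put $\Delta=\hat P-P$, and let $|\Delta|$ be the Euclidean norm of its coefficient vector, a function of $\mathbf x$.

**Lemma 2.** For either fit, $\big\|\,|\Delta|\,\big\|_n=O_p(r)$.

*Proof.* Let $\mathbf z(\mathbf u)$ be the vector of monomials in the fit. By equation (A.2) and lemma 1(a), uniformly,

$$[\mathbf z\mathbf z^{\mathrm T}]=p(\mathbf x)\int J\mathbf z\mathbf z^{\mathrm T}+o_p(1).$$

When $\mathbf h=t\mathbf 1$, the integral is a fixed positive definite matrix, because a non-zero polynomial vanishes only on a null set. For general $\mathbf h$, that matrix is multiplied on both sides by a diagonal matrix with entries in $[c^3,1]$. Hence $[\mathbf z\mathbf z^{\mathrm T}]^{-1}=O_p(1)$ uniformly.

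The affine part $P_1$ of $P$ lies in the span of $\mathbf z$, so $\hat P-P_1$ has coefficient vector $[\mathbf z\mathbf z^{\mathrm T}]^{-1}[\mathbf z(Y-P_1)]$. Now $Y_j-P_1(\mathbf u_j)=e_j+O(t^2)$ for $\mathbf u_j\in I$, and the coefficients of $P-P_1$ are $O(t^2)$. Thus, uniformly,

$$|\Delta|\le O_p(1)\,(t^2+|N_{J\mathbf z}|).$$

Lemma 1(b) and $t^2+s\lesssim r$ give the result. ∎

*Proof of theorem 3.* Here $t\asymp n^{-1/(d+6)}$, so $r\asymp t^2$ and $s\asymp t^3$. Put

$$m(\mathbf u)=u_\lambda^2-\int Ju_\lambda^2,\qquad\tau=\int Jm^2,\qquad\tilde m(\mathbf u)=m(\mathbf u)\{1-t\,\mathbf u^{\mathrm T}\nabla p(\mathbf x)/p(\mathbf x)\}.$$

The number $\tau$ is $(h/t)^4$ times the variance of $u^2$ under $K$. It is free of $\mathbf x$ and bounded away from 0.

For a monomial $q$ of degree at most 3, the integral $\int Jmq$ equals $\tau$ if $q=u_\lambda^2$ and 0 otherwise. Indeed, an odd exponent gives 0 by symmetry, while $q=1$ and $q=u_\alpha^2$ with $\alpha\ne\lambda$ give 0 because $m$ is centred and $J$ is a product.

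By Taylor's theorem, $\tilde m(\mathbf u)p(\mathbf x+t\mathbf u)=m(\mathbf u)p(\mathbf x)+O(t^2)$ on $I$. Apply equation (A.2), and lemma 1(a) to $Jmq$ and the $Jmqu_\alpha$. This gives $[\tilde mq]=p(\mathbf x)\int Jmq+O_p(t^2)$ uniformly, for every such monomial $q$. The coefficient of $u_\lambda^2$ in $\Delta$ is $t^2\delta_\lambda/2$, so summing over the monomials of $\Delta$ yields

$$[\tilde m\Delta]=\tfrac12\tau t^2p\,\delta_\lambda+O_p(t^2)\,|\Delta|.\tag{A.3}$$

On the other hand, $\tilde m$ lies in the span of the regressors, so $[\tilde m(Y-\hat P)]=0$. Since $Y_j-P(\mathbf u_j)=e_j+O(t^4)$ for $\mathbf u_j\in I$, we have uniformly

$$[\tilde m\Delta]=[\tilde m(Y-P)]=N_{Jm}-t\sum_\alpha\frac{p_\alpha}{p}N_{Jmu_\alpha}+O_p(t^4).\tag{A.4}$$

Compare equations (A.3) and (A.4). In the norm $\|\cdot\|_n$, the last term of (A.3) is $O_p(t^4)$ by lemma 2, and the middle term of (A.4) is $O_p(ts)=O_p(t^4)$ by lemma 1(b). Therefore

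$$\delta_\lambda=\frac{2N_{Jm}}{\tau t^2p}+R,\qquad\|R\|_n=O_p(t^2).\tag{A.5}$$

Lemma 1(b) now gives $\|\delta_\lambda\|_n=O_p(s/t^2+t^2)=O_p(t)$. As $\int Jm=0$, lemma 1(c) gives $\langle wf_{\mu\mu},\delta_\lambda\rangle_n=O_p(s/t+t^2)=O_p(t^2)$. ∎

*Proof of theorem 2.* For the pilot $h_S$ we have $\tilde p=[1]$, which is $p+O_p(r)$ uniformly by equation (A.2), lemma 1(a) and the symmetry of $J$. For the pilot $\mathbf h_{\rm ROT}$, the error $\hat f-f$ is the constant term of $\Delta$, so $\|\hat f-f\|_n=O_p(r)$ by lemma 2. Since $n^{-1}\sum_{\mathbf X_i\in S}e_i^2=O_p(1)$, expanding the square in $\hat B$ and using the Cauchy–Schwarz inequality gives

$$\hat B=\bar B+O_p(r),\qquad\bar B=\frac1n\sum_{i:\mathbf X_i\in S}\frac{w(\mathbf X_i)e_i^2}{p(\mathbf X_i)}.\tag{A.6}$$

The strong law of Marcinkiewicz and Zygmund (1937) states that, for independent and identically distributed variables with a finite moment of order $\gamma\in(1,2)$, the sample mean differs from the expectation by $o(n^{1/\gamma-1})$ almost surely. Here $E\bar B=B$, and assumption 5 allows $\gamma=(d+6)/(d+4)$, for which $n^{1/\gamma-1}=r$. Hence $\hat B=B+O_p(r)$.

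By corollary 1 and theorem 1, $\mathbf v(\hat{\mathbf C})$ is well defined with probability tending to 1 and equals $\mathbf v(\mathbf C)+O_p(r)$. Consequently

$$\frac{h_{{\rm PI},\lambda}}{h_{{\rm opt},\lambda}}=\Big(\frac{\hat B}{B}\Big)^{1/(d+4)}\Big\{\frac{v_\lambda(\hat{\mathbf C})}{v_\lambda(\mathbf C)}\Big\}^{1/2}=1+O_p(r).\qquad∎$$

## Appendix B: Two conditions that cannot be omitted

This appendix is not needed for the proof. In both examples the pilots are non-random, $g=1$, $f(\mathbf x)=|\mathbf x|^2/2$ and $\mathbf X_i$ is uniform on $[-1,8]^d$.

*The moment exponent cannot be lowered.* Let $w$ be the indicator of $[0,1]^d$, and let $P(\epsilon_1^2>y)\sim cy^{-\gamma}$ with $1<\gamma<(d+6)/(d+4)$. Corollary 1 and equation (A.6) use only a finite variance, so the conclusion of theorem 2 would imply $\bar B-B=O_p(r)$. But $n^{1-1/\gamma}(\bar B-B)$ has a non-degenerate stable limit (Feller, 1971, section XVII.5), and $n^{1/\gamma-1}/r\to\infty$.

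*For $d=1$, a bounded weight is not enough.* Take standard normal errors, $h_{11}=t=n^{-1/7}$ and

$$w(x)=\Big\{2+\sum_{k\ge1}k^{-2}\cos(2^kx)\Big\}1_{[0,2\pi]}(x).$$

Then $a=w$, and $L=Jm$ is a fixed, even, non-zero function. Bounded variation entered Appendix A only in the final step of the bound in lemma 1(c). So $\hat B=B+O_p(r)$ still holds, and equations (4.2) and (A.5) give

$$\hat C_{11}-C_{11}=\frac{4}{\tau t^2n}\sum_jc_je_j+O_p(t^2).$$

Suppose that the conclusion of theorem 2 holds, so that the left-hand side is $O_p(t^2)$. Given the design, $\sum_jc_je_j$ is normal with variance $\sum_jc_j^2$. It follows that $n^{-1}\sum_jc_j^2=O_p(nt^8)=O_p(t)$. By inequality (A.1) and Chebyshev's inequality, $\int\bar a^2=O(t)$.

Since $\bar a$ has bounded support, its Fourier transform satisfies $\mathcal FL(t\xi)\,\mathcal Fw(\xi)=O(t^{1/2})$ uniformly in $\xi$. Choose $\xi_0>0$ with $\mathcal FL(\xi_0)\ne0$, and take $\xi=2^k$ and $n=\lceil(2^k/\xi_0)^7\rceil$. Then $t\xi\to\xi_0$, so $\mathcal Fw(2^k)=O(2^{-k/2})$. This contradicts $\mathcal Fw(2^k)=\pi k^{-2}$.
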